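# A Short Proof of the Predtron Loss Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predtron, due to Jain, Natarajan and Tewari, extends the perceptron to finite prediction problems with a general loss. Their main theorem concerns data of radius $R$ that are linearly separable with margin $\gamma$. It says that, with stepsize $c_{\mathbf L}/(4R^2)$, the total loss is at most $4R^2C_{\mathbf L}^2/(c_{\mathbf L}\gamma^2)$, where $c_{\mathbf L}$ and $C_{\mathbf L}$ are the smallest positive loss and the largest loss. We prove this bound, with the same constant, by estimating the norm of the final weight matrix from above and below. The proof uses no surrogate loss, subgradients or regret bound. On the same data, it also shows that the stepsize $C_{\mathbf L}/(2R^2)$ gives total loss at most $4R^2C_{\mathbf L}/\gamma^2$.

## 1 Introduction

The perceptron convergence theorem has a very short proof [2, 3]. After $M$ mistakes on separable data, the squared norm of the weight vector is at least of order $M^2$ and at most of order $M$, so $M$ is bounded. For multilabel learning and ranking, however, mistakes have different costs, and the quantity of interest is the total loss $S$.

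Jain, Natarajan and Tewari [1] bound $S$ for their algorithm, Predtron, by a reduction to online convex optimization. They introduce a convex surrogate and prove three lemmas: it dominates the loss, its subgradients are controlled by the loss, and it vanishes at large margins. They then apply the regret bound for online gradient descent to a rescaled separator. This is the only earlier proof of their theorem that we know.

We show that the reduction can be dropped. The observation is that *the larger the loss of a round, the less room its update has to increase the norm of the weights*. The upper estimate on the squared norm therefore contains $-S$, and comparing it with the classical lower estimate gives, at the prescribed stepsize $\eta$,
$$S\le 2C_{\mathbf L}M-\eta\gamma^2M^2 .$$
The maximum of the right side over $M$ is exactly the bound of [1]. The complete proof is in Section 3 and invokes nothing beyond the Cauchy–Schwarz inequality.

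**Related Work.** The two-sided norm estimate is due to Block [2] and Novikoff [3], and Collins [4] carried it to structured prediction. Closest to our argument is its use for perceptrons that may update on examples with a positive but small margin; see Krauth and Mézard [5] and, for recent multiclass versions, Rachkovskij et al. [6]. Those analyses count updates. What we add is to keep each round's loss in the estimate and to maximize over the count afterwards. Loss-augmented updates appear in [7], and comparing the loss-augmented maximizer with the actual prediction is familiar from cost-sensitive passive-aggressive learning [8]. Another classical approach, which also underlies the regret bound used in [1], tracks the distance to a rescaled separator; see [9], where it is credited to Ridgway. In our proof, a final completion of the square takes the place of that rescaling.

## 2 Framework and Main Result

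The framework and the algorithm are those of [1].

**Losses.** Predictions lie in $[k]$ and labels in $[\ell]$. The loss $\mathbf L(\sigma,y)$ is nonnegative and not identically zero. Its smallest positive value is $c_{\mathbf L}$ and its largest value is $C_{\mathbf L}$. For each label $y$, the set $\Sigma_y=\{\sigma:\mathbf L(\sigma,y)=0\}$ is assumed nonempty, and $\sigma_y$ denotes any element of it.

**Representations.** Each prediction $\sigma$ has a Euclidean unit vector $\operatorname{rep}(\sigma)\in\mathbb R^d$, also written $\operatorname{pred}^{-1}(\sigma)$ in [1]. A matrix $W\in\mathbb R^{d\times p}$ gives $\sigma$ the score $\langle\operatorname{rep}(\sigma),WX\rangle$ on input $X\in\mathbb R^p$. Matrices carry the Frobenius inner product, so
$$\langle W,uX^\top\rangle=\langle u,WX\rangle,\qquad \|uX^\top\|_F=\|u\|_2\|X\|_2 .$$

**Margin.** A dataset $(X_1,y_1),\dots,(X_n,y_n)$ is *linearly separable with margin* $\gamma>0$ if some $W^*$ with $\|W^*\|_F=1$ satisfies
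$$\langle\operatorname{rep}(\sigma)-\operatorname{rep}(\sigma'),\,W^*X_\tau\rangle\ge\gamma\qquad\text{for all }\tau,\ \sigma\in\Sigma_{y_\tau},\ \sigma'\notin\Sigma_{y_\tau}.\tag{1}$$
In [1], all members of $\Sigma_{y_\tau}$ must in addition receive the same score under $W^*$. We do not need this, so our hypothesis is implied by theirs.

**Algorithm 1 (Predtron).** Set $W_1=\mathbf 0$. For $\tau=1,2,\dots$, breaking ties arbitrarily:

1. Receive $X_\tau$ and put $s_\tau(\sigma)=\langle\operatorname{rep}(\sigma),W_\tau X_\tau\rangle$.
2. Predict $\sigma_\tau\in\arg\max_\sigma s_\tau(\sigma)$, receive $y_\tau$, and incur $\mathbf L_\tau=\mathbf L(\sigma_\tau,y_\tau)$.
3. If $\mathbf L_\tau=0$, keep $W_{\tau+1}=W_\tau$. Otherwise the round is a *mistake*, and
$$\tilde\sigma_\tau\in\arg\max_\sigma\big(\mathbf L(\sigma,y_\tau)+s_\tau(\sigma)\big),\qquad D_\tau=\big(\operatorname{rep}(\sigma_{y_\tau})-\operatorname{rep}(\tilde\sigma_\tau)\big)X_\tau^\top,$$
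$$W_{\tau+1}=W_\tau+\eta D_\tau .$$

The objective defining $\tilde\sigma_\tau$ in [1] also subtracts $s_\tau(\sigma_{y_\tau})$, which does not change the maximizers.

**Theorem 1** ([1, Theorem 1]). *Let the dataset be linearly separable with margin $\gamma$, and let $\|X_\tau\|_2\le R$ for all $\tau$. Then Algorithm 1 with $\eta=c_{\mathbf L}/(4R^2)$ satisfies*
$$\sum_{\tau=1}^n\mathbf L_\tau\le\frac{4R^2C_{\mathbf L}^2}{c_{\mathbf L}\gamma^2}.$$

## 3 Proof of Theorem 1

One lemma records what we need to know about an update.

**Lemma 2.** *If $W^*$ satisfies (1), then on every mistake round*
$$\langle W^*,D_\tau\rangle\ge\gamma\qquad\text{and}\qquad\langle W_\tau,D_\tau\rangle\le C_{\mathbf L}-\mathbf L_\tau .$$

*Proof.* Since $\sigma_\tau$ maximizes the score and $\tilde\sigma_\tau$ maximizes loss plus score,
$$0\le s_\tau(\sigma_\tau)-s_\tau(\tilde\sigma_\tau)\le\mathbf L(\tilde\sigma_\tau,y_\tau)-\mathbf L_\tau .$$
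Thus $\tilde\sigma_\tau$ has positive loss, and (1) gives the first claim. For the second,
$$\langle W_\tau,D_\tau\rangle=s_\tau(\sigma_{y_\tau})-s_\tau(\tilde\sigma_\tau)\le s_\tau(\sigma_\tau)-s_\tau(\tilde\sigma_\tau)\le C_{\mathbf L}-\mathbf L_\tau .\qquad\square$$

The theorem follows by adding these inequalities over the mistakes.

*Proof of Theorem 1.* Let $M$ be the number of mistakes and $S=\sum_{\tau=1}^n\mathbf L_\tau$. Note that $\|D_\tau\|_F\le2R$. By Lemma 2, each mistake increases $\langle W^*,W_\tau\rangle$ by at least $\eta\gamma$, and changes $\|W_\tau\|_F^2$ by
$$2\eta\langle W_\tau,D_\tau\rangle+\eta^2\|D_\tau\|_F^2\le2\eta(C_{\mathbf L}-\mathbf L_\tau)+4\eta^2R^2 .$$
Summing from $W_1=\mathbf 0$ and applying Cauchy–Schwarz gives
$$(\eta\gamma M)^2\le\|W_{n+1}\|_F^2\le2\eta(C_{\mathbf L}M-S)+4\eta^2R^2M .\tag{2}$$
Our stepsize has $4\eta R^2M=c_{\mathbf L}M\le S$. Dividing (2) by $\eta$ and completing the square, we get
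$$S\le2C_{\mathbf L}M-\eta\gamma^2M^2=\frac{C_{\mathbf L}^2-(C_{\mathbf L}-\eta\gamma^2M)^2}{\eta\gamma^2}\le\frac{C_{\mathbf L}^2}{\eta\gamma^2}=\frac{4R^2C_{\mathbf L}^2}{c_{\mathbf L}\gamma^2}.\qquad\square$$

## 4 Algorithm Variants

This section is not needed for Theorem 1. It applies the same two estimates to other stepsizes and to the two variants of Predtron in [1, Appendix B]. We continue to write $S$ for the total loss and $M$ for the number of mistakes.

### 4.1 Choice of Stepsize

The analysis in [1] requires $\eta<c_{\mathbf L}/(2R^2)$. Inequality (2) was derived before the value of $\eta$ was used, so it has no such restriction.

**Corollary 3.** *For data as in Theorem 1 and any $\eta>0$, Algorithm 1 satisfies*
$$S\le\frac{(C_{\mathbf L}+2\eta R^2)^2}{2\eta\gamma^2}.$$
*In particular, $\eta=C_{\mathbf L}/(2R^2)$ gives $S\le4R^2C_{\mathbf L}/\gamma^2$.*

*Proof.* Inequality (2) rearranges to $S\le(C_{\mathbf L}+2\eta R^2)M-\tfrac12\eta\gamma^2M^2$. Maximize the right side over real $M$. $\square$

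A larger stepsize thus removes the factor $C_{\mathbf L}/c_{\mathbf L}$ from the bound. In [1] this is achieved by changing the update, as we describe next.

### 4.2 Choice of Update

The algorithm Predtron.LD takes $\tilde\sigma_\tau\in\arg\max_{\sigma\notin\Sigma_{y_\tau}}s_\tau(\sigma)$ on a mistake round, defines $D_\tau$ as before, and sets $W_{\tau+1}=W_\tau+\eta\mathbf L_\tau D_\tau$. The following recovers [1, Theorem 14]. Its proof is the usual one for updates scaled by the loss, as in Crammer and Singer [10].

**Theorem 4.** *For data as in Theorem 1 and any $\eta>0$, Predtron.LD satisfies $S\le4R^2C_{\mathbf L}/\gamma^2$.*

*Proof.* On a mistake round, $\sigma_\tau\notin\Sigma_{y_\tau}$, so $s_\tau(\tilde\sigma_\tau)\ge s_\tau(\sigma_\tau)\ge s_\tau(\sigma_{y_\tau})$. Hence $\langle W_\tau,D_\tau\rangle\le0$, while $\langle W^*,D_\tau\rangle\ge\gamma$ by (1). Summing as before gives
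$$(\eta\gamma S)^2\le\|W_{n+1}\|_F^2\le4\eta^2R^2\sum_{\tau=1}^n\mathbf L_\tau^2\le4\eta^2R^2C_{\mathbf L}S,$$
which implies the claim. $\square$

### 4.3 Choice of Norm

Let $\|\cdot\|$ be a norm on $\mathbb R^{d\times p}$ with dual $\|\cdot\|_\star$. Assume that $\psi=\frac12\|\cdot\|^2$ is differentiable and $\alpha$-strongly convex with respect to $\|\cdot\|$. Let $\|\cdot\|_\circ$ be a norm on $\mathbb R^p$ such that $\|uv^\top\|_\star\le\|u\|_2\|v\|_\circ$ for all $u,v$.

The algorithm Predtron.Link starts from $\Theta_1=\mathbf 0$ and computes scores from $W_\tau=(\nabla\psi)^{-1}(\Theta_\tau)$. It chooses $\sigma_\tau$ and $D_\tau$ as Algorithm 1 does. On mistakes it sets $\Theta_{\tau+1}=\Theta_\tau+\eta D_\tau$, and otherwise it leaves $\Theta_\tau$ unchanged.

Here we use one outside fact, the duality between strong convexity and smoothness (see [11]). For the above $\psi$, it states that for all $\Theta$ and $\Delta$,
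$$\|\Theta+\Delta\|_\star^2\le\|\Theta\|_\star^2+2\big\langle(\nabla\psi)^{-1}(\Theta),\Delta\big\rangle+\tfrac1\alpha\|\Delta\|_\star^2 .\tag{3}$$
Tracking a dual norm in this way follows Grove, Littlestone and Schuurmans [12]. It recovers [1, Theorem 15].

**Theorem 5.** *With the norms as above, suppose that (1) holds for some $W^*$ with $\|W^*\|=1$, and that $\|X_\tau\|_\circ\le R$ for all $\tau$. Then Predtron.Link with $\eta=\alpha c_{\mathbf L}/(4R^2)$ satisfies*
$$S\le\frac{4R^2C_{\mathbf L}^2}{\alpha c_{\mathbf L}\gamma^2}.$$

*Proof.* Lemma 2 still holds, because its proof does not depend on how $W_\tau$ was produced. It gives $\eta\gamma M\le\langle W^*,\Theta_{n+1}\rangle\le\|\Theta_{n+1}\|_\star$. Since $\|D_\tau\|_\star\le2R$, summing (3) over the mistakes and using Lemma 2 again yields
$$(\eta\gamma M)^2\le\|\Theta_{n+1}\|_\star^2\le2\eta(C_{\mathbf L}M-S)+4\eta^2R^2M/\alpha .$$
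This is (2) with $R^2/\alpha$ in place of $R^2$, and the last step of the proof of Theorem 1 applies. $\square$
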